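# Path-following in Nearly Linear Time for Optimal Control of the Discrete Obstacle Problem under a Convexity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed optimal control of the obstacle problem for the Laplacian is considered on uniform grids with $N$ points in two and three dimensions. A deterministic path-following method is shown to reach the accuracy $\varepsilon$ with $O(N\log^C(N/\varepsilon))$ arithmetic operations. For tracking functionals whose desired state lies above the optimal state by a fixed margin, it finds the global solution without an initial guess. For general smooth functionals, it finds any local solution near which the reduced functional is convex with a fixed margin, given a sufficiently good initial guess. Neither strict complementarity nor regularity of the active set is required. The key step is a stability estimate for the regularized optimality system that loses only logarithms of the mesh size and of the path parameter. The exponent $C$ is large, so the result concerns worst-case complexity rather than practical speed.

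**Keywords.** Variational inequalities, optimal control, regularization, path-following, multilevel methods, complexity.

## 1 Introduction, problem statement, regularization

We ask how much work is needed to solve the discretized optimal control problem

$$
\text{(P)}\qquad
\begin{cases}
\min\ J(y,u)=g(y)+j(u)\\
\text{over grid functions } u \text{ subject to}\\
Ay+\lambda=u,\quad y\le\psi,\quad \lambda\ge0,\quad(\lambda,\psi-y)=0.
\end{cases}
$$

Here $A$ is the finite difference Laplacian on a grid with at most $N$ points, and $(\cdot,\cdot)$ and $\|\cdot\|$ are the discrete $L^2$ product and norm. We write $y=S(u)$ for the state and $F(u)=J(S(u),u)$ for the reduced functional. In general $F$ is neither differentiable nor convex.

Kunisch and Wachsmuth [15] replace the variational inequality by a smooth monotone equation $Ay+f_c(y)=u$ and follow the solutions of the resulting control problems as $c\to\infty$. They obtain a differentiable path from a second-order condition and a sign condition on the adjoint state. Their Lipschitz estimates hold on compact parameter intervals, and efficiency is demonstrated by experiments. We show that a path of this kind can be followed at a total cost that is, up to logarithms, that of one Poisson solve. Set

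$$\Theta(u)=\tfrac12\|u\|^2-(1,S(u)).\tag{1.1}$$

**Main result**

*Let $g,j$ be smooth, and let $u^*$ be a local solution of (P) such that $F-\kappa\Theta$ is convex on a ball around $u^*$ for some $\kappa>0$. From a sufficiently good initial guess, $u^*$ can be computed up to the error $\varepsilon$ with $O(N\log^C(N/\varepsilon))$ operations (Theorem 5.1). For $J=\frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2$ with $y_d\ge S(u^*)+2\kappa$, no initial guess is needed and $u^*$ is the global solution (Corollary 5.2).*

The implied constants depend on $\kappa$ and on bounds for the data, but not on the mesh or the active set. For convex $g$ and strongly convex $j$, the convexity hypothesis follows from the sign condition of [15], imposed with a margin (Remark 5.3).

Path-following and multigrid methods for (P) were developed in [12, 13, 15, 16], and regularization errors were estimated in [23]. Conditions for convexity and for local or global optimality are given in [1, 6, 16, 18]. These works do not bound the total work. Iteration counts of active set methods can grow under mesh refinement [21]. For the lower-level problem alone there are multigrid methods [11] and a nearly linear time algorithm [4].

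If $y_d\ge\psi$, then (P) is equivalent to a convex quadratic program with the two constraints $y\le\psi$ and $Ay\le u$. A short-step interior point method then needs about $N^{3/2}$ operations even with an optimal linear solver. For linear programs on grids, the method of [9] gives $N^{3/2}$ in two and $N^{11/6}$ in three dimensions, up to logarithms. We know of no earlier high-accuracy bound below $N^{3/2}$ for (P), even in this convex case.

The difficulty is that this quadratic program is not an elliptic energy with pointwise constraints. Eliminating $u$ leaves the degenerate term $\|\max(0,Ay)\|^2$, and the interior point matrices have two unbounded diagonal blocks. Regularizing the state equation as in [15] leads instead to matrices $(A+V)^2+W$ with diagonal $V,W\ge0$. We show that their inverses have a local multilevel representation, uniformly in $V$ and $W$. The price is that the theory of self-concordant barriers is no longer available. It is replaced by Theorem 2.3, which uses the maximum principle to control relative changes of state and adjoint state in a norm weighted by the multiplier.

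Several tools are borrowed. Partial updating goes back to Karmarkar [14] and underlies the robust interior point methods of [7, 9, 10]. Raising small weights to the level of their mean is familiar from [5]. The multilevel representation is a block-spin decomposition in the sense of Bałaban [2], analyzed by the Combes–Thomas argument [8]. Related solvers and updating techniques appear in [19, 20]. The outer iteration is the Bregman gradient method of [3, 17].

The paper is organized as follows. Section 2 contains the stability estimate, and Section 3 treats the linear systems. In Section 4 the path-following algorithm is analyzed for one special cost functional and arbitrary data. Section 5 reduces general functionals to this case.

### Standing assumptions

(A.i) We have $n\in\{2,3\}$, $h=2^{-\ell}$ and $N=h^{-n}$. The grid $\Omega_h$ is any nonempty subset of $(0,1)^n\cap h\mathbb Z^n$, and grid functions vanish outside it. The matrix $A$ is the $(2n+1)$-point discretization of $-\Delta$. We set $\langle v,z\rangle=\sum_iv_iz_i$ and $(v,z)=h^n\langle v,z\rangle$.

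(A.ii) The gradients $g',j'$ with respect to $(\cdot,\cdot)$ are Lipschitz continuous with constant $M/2$. They can be evaluated with $O(N)$ operations.

(A.iii) Arithmetic is exact. Each arithmetic operation, comparison and memory access has unit cost.

Products and inequalities of grid functions are understood nodewise. Generic constants $C$ depend only on $n$.

### 1.1 Preliminary results for the variational inequality

Let $\xi_1$ be the first coordinate. Comparison with $\xi_1(1-\xi_1)/2$ gives $A^{-1}1\le\frac18$, and hence $A\ge8I$. Expansion in the sine basis of the full cube gives $\|A^{-1}v\|_\infty\le C\|v\|$. The state $S(u)$ is the largest $y$ with $y\le\psi$ and $Ay\le u$. Therefore each component of $S$ is concave, and $|S(u)-S(v)|\le A^{-1}|u-v|$. In particular

$$\|S(u)-S(v)\|\le\|u-v\|,\qquad\|S(u)-S(v)\|_\infty\le C\|u-v\|.\tag{1.2}$$

For $V:\Omega_h\to[0,\infty]$ let $G=(A+V)^{-1}$, where nodes with $V_i=\infty$ are treated as Dirichlet nodes. We call $(u,G)$ a *linearization* if $V=0$ where $S(u)<\psi$, and $V=\infty$ where $\lambda>0$. See [22] for the analogue in function space.

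**Lemma 1.1.** *Let $(u,G)$ be a linearization and let $g_1,j_1$ be of class $C^1$. If $g_1\circ S+j_1$ is convex on an open ball containing $u$, then $Gg_1'(S(u))+j_1'(u)$ is a subgradient at $u$. In particular, $S(v)\le S(u)+G(v-u)$ for all $v$.*

*Proof.* By the Sherman–Morrison formula, $G$ runs through a line segment when one entry $V_i$ runs through $[0,\infty]$. So $G$ is a convex combination of linearizations with $V_i\in\{0,\infty\}$, and it suffices to treat these. At each biactive node, decrease $y_i$ slightly if $V_i=0$, and increase $\lambda_i$ slightly if $V_i=\infty$. The perturbed control $Ay+\lambda$ is strictly complementary, so $S$ has the derivative $G$ there. Limits of gradients are subgradients. The last claim follows by applying this to the components of $-S$. □

### 1.2 The regularized problem

Given $f$ and $\varepsilon\in(0,1)$, we first look for a linearization with $\|u-G1-f\|\le\varepsilon$. By Lemma 1.1, this is an approximate optimality condition for

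$$(\mathrm P^f)\qquad\min\ \tfrac12\|u-f\|^2-(1,S(u)).$$

Set $\beta=h^{-2}+\|\psi\|_\infty+\|f\|_\infty+1/\varepsilon$. Let $m$ be the smallest multiple of $40$ with $m\ge C_0\log\beta$. The constant $C_0$ is so large that $m$ dominates all generic constants, and that every expression $C(m\beta)^C$ occurring below is at most $2^{m/50}$. Put

$$c_0=2^{-m/8},\qquad\vartheta=1+\xi_1(1-\xi_1)/2,\qquad\bar\lambda=c_0^{-1}\vartheta^mA\vartheta .$$

Since $1\le\vartheta\le\frac98$ and $1\le A\vartheta\le Ch^{-2}$, we have $1\le\bar\lambda\le2^{m/3}$. For $c_0\le c\le1/c_0$ the regularized problem is

$$
(\mathrm P^f_c)\qquad
\begin{cases}
\min\ \frac12\|u-f\|^2-(1,y)-\frac1{8c}(1,\log(\psi-y))\\
\text{subject to } Ay+\bar\lambda\,(c(\psi-y))^{-m}=u.
\end{cases}
$$

The power enforces the obstacle. The logarithm will keep the weights in Section 2 bounded from below.

Let $w=\psi-y$, $p=u-f$ and $b=A\psi-f$. From now on, for $x=(w,p)>0$, we abbreviate

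$$\lambda=\bar\lambda(cw)^{-m},\qquad V=\frac{m\lambda}w,\qquad\mu=Vp,\qquad\nu=\mu+\frac1{8cw}.$$

The optimality system of $(\mathrm P_c^f)$ is

$$\mathcal R(x):=\big(Aw+p-b-\lambda,\ \ Ap-1+\nu\big)=0.\tag{1.3}$$

Its nonlinear part $\Phi(x)=(-\lambda,\nu)$ acts nodewise. With $L=A+V$ and $W=(\nu+m\mu)/w$, the derivative is

$$\mathcal R'(x)(z,q)=(Lz+q,\ Lq-Wz).\tag{1.4}$$

It is invertible because $L^2+W$ is positive definite.

## 2 Stability of the path

Increments $v=(z,q)$ and residuals $r=(r^1,r^2)$ are measured by the grid functions

$$|v|_x=\max(|z|/w,\ |q|/p),\qquad[r]_x=\max(|r^1|/\lambda,\ |r^2|/\nu).$$

We also set

$$\omega=1+\mu,\qquad\|v\|_\omega^2=\langle\omega v,v\rangle .$$

This norm carries no factor $h^n$, so it dominates the maximum norm.

The functions $\lambda$, $\mu$ and $1/(8cw)$ are positive monomials of degree $O(m)$ in $(w,p)$. Suppose that $d=|\bar x-x|_x\le m^{-2}$ at some node. Then the values of $\lambda,\nu,\omega$ at $\bar x$ and at $x$ agree there up to a factor $1\pm Cmd$, and

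$$[\Phi(\bar x)-\Phi(x)-\Phi'(x)(\bar x-x)]_x\le Cm^2d^2,\qquad[(\Phi'(\bar x)-\Phi'(x))v]_x\le Cm^2d\,|v|_x.\tag{2.1}$$

We begin with an estimate in which the size of the potential enters only logarithmically.

**Lemma 2.1.** *Let $V\ge0$, $L=A+V$, $\phi=L^{-1}1$, $\tilde\omega=1+V\phi$ and $\Lambda=2+\log(\max\phi/\min\phi)$. Then*

$$L^{-1}\tilde\omega\le\Lambda\phi,\qquad L^{-1}(\tilde\omega/\phi)\le\Lambda,\qquad\|\phi^{-1}L^{-1}(\tilde\omega v)\|_{\tilde\omega}\le\Lambda\|v\|_{\tilde\omega}\quad\text{for all }v.$$

*Proof.* If $\chi$ is concave with $\chi(0)=0$, then $A\chi(\phi)\ge\chi'(\phi)A\phi$. Since $A\phi=1-V\phi$, it follows that

$$L\chi(\phi)\ge\chi'(\phi)+V\big(\chi(\phi)-\phi\chi'(\phi)\big).$$

For $\chi(s)=s\log(\max\phi/s)$, the right-hand side is at least $V\phi-1$. Hence $L(\chi(\phi)+2\phi)\ge\tilde\omega$, which gives the first claim.

Next let $\chi(s)=1+\log(s/\min\phi)$ for $s\ge\min\phi$, and $\chi(s)=s/\min\phi$ otherwise. Then $L\chi(\phi)\ge1/\phi$. Together with $L1\ge V$ this gives the second claim.

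The nonnegative matrix $k_{il}=\phi_i^{-1}(L^{-1})_{il}\tilde\omega_l$ therefore satisfies $\sum_lk_{il}\le\Lambda$ and $\sum_i\tilde\omega_ik_{il}\le\Lambda\tilde\omega_l$. The third claim follows from the Cauchy–Schwarz inequality. □

We call $x>0$ *admissible* if $[\mathcal R(x)]_x\le m^{-2}$ at all nodes.

**Lemma 2.2.** *Let $x$ be admissible and $\phi=L^{-1}1$. Then*

$$\tfrac1{2c}\le w\le2^{m/7},\quad2^{-m^2}\le\lambda\le2^{m/6},\quad V\le2^{m/3},\quad2^{-m/2}\le\phi\le\tfrac18,\quad\tfrac12\phi\le p\le2\phi,\tag{2.2}$$

$$\nu\le\omega\le Ch^{-2},\qquad\sum_i\omega_i\le3N,\qquad\frac\omega{8c}\le w\nu\le\frac{2\omega}c,\qquad\lambda p\le w\nu.\tag{2.3}$$

*Proof.* Admissibility gives $0<\nu\le2(1-Ap)$. Hence $p\le\frac18$ and $\nu\le Ch^{-2}$. Since $\langle Ap,1\rangle\ge0$, also $\sum_i\nu_i\le2N$. This yields the bounds for $\omega$ and its sum.

On the set $\{cw>2\}$ we have $\lambda\le2^{-2m/3}$, and so $Aw\le b+2\lambda\le C\beta^2$. The maximum principle yields $w\le2/c+C\beta^2\le2^{m/7}$, which implies the lower bound for $\lambda$. Next, $\lambda\le2(Aw+p-b)\le2^{m/6}$. As $\bar\lambda\ge1$, this forces $cw\ge\frac12$. Consequently $V\le2^{m/3}$ and $\phi\ge(2nh^{-2}+V)^{-1}\ge2^{-m/2}$. In particular, $\Lambda\le m$ in Lemma 2.1.

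Since $1/(8cw)\le\frac14$, we have $\nu\le\omega$ and

$$\tfrac34-m^{-2}\omega\le Lp\le1+m^{-2}\omega .$$

Let $s=\max(1,\max p/\phi)$. Then $\omega\le s\tilde\omega$, and Lemma 2.1 gives $(\frac34-\frac sm)\phi\le p\le(1+\frac sm)\phi$. Thus $s\le2$ and $p\ge\phi/2$.

Finally, $cw\nu=cw\mu+\frac18\ge\omega/8$. The upper bound $cw\nu\le2\omega$ is clear where $cw\le2$. Elsewhere it follows from $cw\mu=cm\lambda p\le1$. The last inequality in (2.3) holds because $w\mu=m\lambda p$. □

**Theorem 2.3.** *Let $x$ be admissible and $|\bar x-x|_x\le m^{-8}$. If $\mathcal R'(\bar x)v=r$, then*

$$\big\||v|_x\big\|_\omega\le Cm^4\,\big\|[r]_x\big\|_\omega .$$

*Proof.* First let $\bar x=x$ and $v=(z,q)$. Set $X=\|z/w\|_\omega$, $Y=\|q/p\|_\omega$ and $Z=\|[r]_x\|_\omega$. Testing the two equations with $q$ and $-z$ gives

$$\langle q,q\rangle+\langle Wz,z\rangle=\langle r^1,q\rangle-\langle r^2,z\rangle .$$

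By (2.3) we have $Ww^2\ge\omega/(8c)$ and $\lambda p\le w\nu\le2\omega/c$. Hence

$$X^2\le16Z(X+Y).$$

The energy identity gives no useful bound for $Y$. We use instead $q=L^{-1}(r^2+Wz)$ together with

$$|r^2+Wz|\le\omega\big([r]_x+(m+1)|z|/w\big).$$

By (2.2), the quotients $p/\phi$ and $\omega/\tilde\omega$ lie in $[\frac12,2]$. So Lemma 2.1 gives $Y\le Cm(Z+mX)$. Combining the two estimates yields $X\le Cm^2Z$ and $Y\le Cm^4Z$.

For general $\bar x$, write $\mathcal R'(x)v=r-(\Phi'(\bar x)-\Phi'(x))v$. By (2.1), the additional term contributes at most $Cm^{-2}\||v|_x\|_\omega$ to the estimate and can be absorbed. □

**Remark 2.4.** We have $[c\,\partial_c\mathcal R]_x\le m$. Along the path defined by (1.3), the relative velocity $|c\dot x_c|_{x_c}$ is therefore bounded by $Cm^5$ in the discrete $L^2$ norm. In contrast to the Lipschitz estimate in [15, Theorem 3.6], this bound is polylogarithmic in the range of $c$.

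## 3 Solution of the linearized systems

In this section $V,W\ge0$ are arbitrary grid functions and $L=A+V$. We consider

$$Lw+p=r^1,\qquad Lp-Ww=r^2.\tag{3.1}$$

Equivalently, $p=r^1-Lw$ and $Hw=\varphi$, where $H=h^4(L^2+W)$ and $\varphi=h^4(Lr^1-r^2)$.

### 3.1 A local multilevel representation

In this subsection we use lattice units and Euclidean norms. Thus $A,V,W$ stand for $h^2A,h^2V,h^4W$, and $H=L^2+W$.

For $0\le k\le\ell$ let $\Lambda_k=\{0,\dots,2^{\ell-k}-1\}^n$. Its points represent the dyadic cubes of side $2^k$, and $\Omega_h\subset\Lambda_0$. Distances on $\Lambda_k$ are taken in the maximum norm. Let $P_k$ map functions on $\Lambda_k$ to functions on $\Lambda_{k+1}$ by summing over the $2^n$ children and multiplying by $2^{-n/2}$. We set $P_\ell=0$. Then $\Pi_k=P_k^TP_k$ is an orthogonal projection.

Let $Q_0$ be the extension by zero from $\Omega_h$ to $\Lambda_0$, and define

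$$Q_{k+1}=P_kQ_k,\qquad\Gamma_k=(H+16^{-k}Q_k^TQ_k)^{-1},\qquad K_k=16^{-k}Q_k\Gamma_kQ_k^T .$$

Note that $\Gamma_{\ell+1}=H^{-1}$.

**Lemma 3.1.** *We have $\|\Gamma_k\|\le2\cdot16^k$ for $k\le\ell+1$. Moreover, $|K_k(a,a')|\le Ce^{-\gamma|a-a'|}$ for $k\le\ell$, where $\gamma>0$ depends only on $n$.*

*Proof.* Let $\mathcal E(z)=\langle\Gamma_k^{-1}z,z\rangle$. The Poincaré inequality on the dyadic cubes gives

$$\|z\|^2\le\|Q_kz\|^2+4^k\langle Az,z\rangle .$$

For $k=\ell+1$ the same follows from $A\ge8\cdot4^{-\ell}I$. Since $V\ge0$, we have $\langle Az,z\rangle\le\|Lz\|\|z\|$. Therefore

$$16^{-k}\|z\|^2\le2\mathcal E(z),\qquad4^{-k}\langle Az,z\rangle\le2\mathcal E(z).\tag{3.2}$$

This proves the first claim.

Let $E$ be the multiplication by $\exp(\pm\gamma2^{-k}\xi)$, where $\xi$ is one of the lattice coordinates and $\gamma\le1$. The matrices $D_\pm=E^{\pm1}LE^{\mp1}-L$ do not depend on $V$. By (3.2) they satisfy

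$$\|D_\pm z\|\le C\gamma\big(2^{-k}\langle Az,z\rangle^{1/2}+4^{-k}\|z\|\big)\le C\gamma\,\mathcal E(z)^{1/2}.$$

On each cube of side $2^k$, the weight $E$ is constant up to a factor $e^{\pm\gamma}$. Hence

$$\langle E\Gamma_k^{-1}E^{-1}z,z\rangle=\langle(L+D_+)z,(L+D_-)z\rangle+\langle Wz,z\rangle+16^{-k}\langle Q_kE^{-1}z,Q_kEz\rangle\ge(1-C\gamma)\mathcal E(z).$$

For small $\gamma$ this gives $\|E\Gamma_kE^{-1}\|\le4\cdot16^k$. Testing with the normalized indicator functions of the cubes $a$ and $a'$ proves the decay. □

**Lemma 3.2.** *We have $\|K_k-\Pi_k/15\|\le32/33$. With $R_k=\sum_{l\ge0}(K_k-\Pi_k/15)^l$ there holds*

$$K_{k+1}=\tfrac1{15}P_kR_kK_kP_k^T.\tag{3.3}$$

*Extend $\varphi$ by zero. Then $H^{-1}\varphi=K_0(\varphi+v_0)$, where $\varphi_0=K_0\varphi$, $v_{\ell+1}=0$ and*

$$\varphi_{k+1}=\tfrac{16}{15}P_kR_k\varphi_k,\qquad v_k=R_k\big(16^{-k}\varphi_k+\tfrac{16}{15}P_k^Tv_{k+1}\big).\tag{3.4}$$

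*Proof.* Let $B=I-\Pi_k/16$, so that $B^{-1}=I+\Pi_k/15$ and

$$\Gamma_{k+1}^{-1}=\Gamma_k^{-1}-16^{-k}Q_k^TBQ_k .$$

The matrix $X=16^{-k}Q_k\Gamma_{k+1}Q_k^T$ satisfies $0\le X\le32I$ by Lemma 3.1. The resolvent identity gives $X=K_k+K_kBX$. Thus $B+BXB$ is the inverse of $B^{-1}-K_k$, and its spectrum lies in $[\frac{15}{16},33]$. This proves the norm bound and shows that $R_k=(B^{-1}-K_k)^{-1}$.

The Woodbury formula now reads

$$\Gamma_{k+1}=\Gamma_k+16^{-k}\Gamma_kQ_k^TR_kQ_k\Gamma_k.\tag{3.5}$$

Since $I+K_kR_k=B^{-1}R_k$ and $P_kB^{-1}=\frac{16}{15}P_k$, we obtain

$$Q_{k+1}\Gamma_{k+1}=\tfrac{16}{15}P_kR_kQ_k\Gamma_k .$$

This gives (3.3) and $\varphi_k=Q_k\Gamma_k\varphi$. Summing (3.5) over $k$ and using the transpose of the last identity yields the formula for $H^{-1}\varphi$. □

We now truncate these formulas.

- Column $a$ of $\tilde K_0$ is computed from the principal submatrix of $H+I$ on the nodes within distance $m^4$ of $a$.
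- $\tilde R_k$ is the series for $R_k$, formed with $\tilde K_k$ and restricted to $l\le m^4$.
- $\tilde K_{k+1}$ is given by (3.3), with all entries at distance greater than $m^4$ set to zero.

Using these matrices in (3.4) defines $\tilde\varphi_k$, $\tilde v_k$ and an approximate solution $\tilde x=(\tilde w,\tilde p)$ of (3.1).

**Lemma 3.3.** *If the data of (3.1) are bounded by $2^{2m}$, then $\|\tilde x-x\|_\infty\le2^{-m^3}$. A change of the data at one node $i$ affects $\tilde K_k,\tilde R_k,\tilde\varphi_k$ only within distance $m^9$ of the ancestor of $i$ in $\Lambda_k$. These quantities can be updated with $m^C$ operations and initialized with $m^CN$ operations.*

*Proof.* Let $\epsilon_k=\|\tilde K_k-K_k\|$, and decrease $\gamma$ so that $e^{-\gamma}\ge32/33$. The restriction of an exact column of $K_0$ solves the local system up to a residual of size $2^{Cm}e^{-\gamma m^4}$, by Lemma 3.1. Principal submatrices of $H+I$ have inverses of norm at most one. Hence $\epsilon_0\le2^{Cm}e^{-\gamma m^4}$.

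As long as $\epsilon_k\le1/100$, Lemma 3.2 gives $\|\tilde R_k-R_k\|\le C(\epsilon_k+e^{-\gamma m^4})$. Truncation to the band increases norms by a factor of at most $Cm^{4n}$. With Lemma 3.1 we obtain

$$\epsilon_{k+1}\le Cm^{4n}(\epsilon_k+e^{-\gamma m^4}).$$

Since $\ell\le m$, all $\epsilon_k$ are at most $2^{Cm\log m}e^{-\gamma m^4}$. The recursions (3.4) and the formula for $\tilde p$ amplify errors by at most $2^{Cm}$. This proves the error bound.

The matrix $\tilde R_k$ has bandwidth $m^8$. If the affected region has radius $d_k$ on level $k$, then $d_0\le Cm^8$ and $d_{k+1}\le d_k/2+Cm^8$. So $d_k\le m^9$. Each entry is computed from $m^C$ nearby entries with $m^C$ operations. □

### 3.2 Tracking a moving solution

Consider rounds $t=0,\dots,T\le2^m$. Each node carries the numbers $V_i,W_i\ge0$, a right-hand side $r_i(t)\in\mathbb R^2$ that is affine in $t$, and two tolerances $d_i\in[2^{-m},\infty)^2$. The numbers $V_i,W_i$ and the coefficients of $r_i$ are bounded by $2^m$. Between two rounds, the data of any nodes may be altered. Let $x^t$ be the exact solution of (3.1) in round $t$, and let $U$ be the total number of alterations.

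**Theorem 3.4.** *There is a deterministic procedure that in each round reports $\tilde x^t_i$ for some nodes, including all nodes in round $0$ and all nodes just altered. In every round, the latest report for each node $i$ differs from $x_i^t$ by at most $d_i$, componentwise. The total number of operations is at most*

$$m^C\Big(N+T+U+\sum_{t=1}^T\sum_i\big|(x^t_i-x_i^{t-1})/d_i\big|\Big),\tag{3.6}$$

*where the quotient is taken componentwise with the tolerances of round $t$.*

*Proof.* We store $\tilde K_k$, $\tilde R_k$ and the coefficients of the affine functions $t\mapsto\tilde\varphi_k$. The vectors $\tilde v_k$ are not stored.

For a cube $a\in\Lambda_k$, let $\zeta_a$ consist of $1$, $t$ and the values of $\tilde v_k$ within distance $m^9$ of $a$. By (3.4), each child $a'$ of $a$ satisfies $\zeta_{a'}=E_{a'}\zeta_a$. For a node $i$ we have $\tilde x_i=Z_i\zeta_i$. The matrices $E_{a'}$ and $Z_i$ have size $m^C$ and depend only on stored quantities within distance $3m^9$. We also store

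$$\Sigma_i=Z_i^T\operatorname{diag}(d_i)^{-2}Z_i,\qquad\Sigma_a=\sum_{a'\text{ child of }a}E_{a'}^T\Sigma_{a'}E_{a'},$$

with $\Sigma_i=0$ for $i\notin\Omega_h$. Then $\zeta^T\Sigma_a\zeta$ is the sum over $i\in a$ of the squared changes of $\tilde x_i/d_i$ caused by a change $\zeta$ of $\zeta_a$.

When node $i$ is altered, we *mark* on each level the cubes within distance $5m^9$ of its ancestor. The parent of a marked cube is marked. By Lemma 3.3, the matrices $E_a,Z_a,\Sigma_a$ change only for marked cubes, and all updates cost $m^C$ operations. Initially all cubes are marked.

In each round we visit the root. To visit a cube $a$ means to compute $\zeta_a$ and to *open* $a$ if it is marked or if

$$(\zeta_a-\zeta_a^{\rm old})^T\Sigma_a(\zeta_a-\zeta_a^{\rm old})\ge(2m)^{-2}.$$

To open $a$ means to set $\zeta_a^{\rm old}=\zeta_a$, remove the mark, and visit the children. If $a$ is a node, its value is reported. Every marked cube is opened in the next round.

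Fix a node $i$. Let $t_k$ be the last round in which its ancestor on level $k$ was opened, and let $t_{\ell+1}$ be the present round. Then $t_k\le t_{k+1}$. If $t_k<t_{k+1}$, this ancestor was visited but not opened in round $t_{k+1}$, and it has not been marked since round $t_k$. Hence $|\tilde x_i^{t_{k+1}}-\tilde x_i^{t_k}|\le d_i/(2m)$ componentwise. Summation over $k$ and Lemma 3.3 prove the claimed accuracy.

The work is at most $m^C$ times the number of rounds and openings. Marked cubes account for $m^C(N+U)$ openings. If an unmarked cube is opened, then the variations of $\tilde x_i/d_i$ over its nodes, since its previous opening, add up to at least $1/(2m)$. Each increment is counted at most once on each level. By Lemma 3.3, replacing $\tilde x$ by $x$ changes the total variation by less than one. This gives (3.6). □

With $T=0$, $W=0$ and $r^1=0$, the procedure solves $(A+V)p=r^2$ with $m^CN$ operations.

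## 4 Path-following algorithm

The parameter $c$ is increased in stages. Within a stage we use the Newton model

$$\mathcal R(\bar x)+\mathcal R'(\bar x)(x-\bar x)=s(t),\qquad s_i(t)=\bar s_i\,\big(1-(t-t_i)/\Delta_i\big)_+ .\tag{4.1}$$

By (1.4), this is a system of the form (3.1) whose data at node $i$ depend only on $\bar x_i,\bar s_i,t_i,\Delta_i$. The switch to $s_i=0$ at time $t_i+\Delta_i$ counts as one alteration.

To *refresh* node $i$ in round $t$ with the reported value $\tilde x_i$ means to set, in this order,

$$\bar s_i:=s_i(t)+\Phi_i(\tilde x_i)-\Phi_i(\bar x_i)-\Phi_i'(\bar x_i)(\tilde x_i-\bar x_i),\qquad\bar x_i:=\tilde x_i,\qquad\Delta_i:=t-t_i,\qquad t_i:=t.\tag{4.2}$$

Thus the linearization error is moved into the right-hand side. It is then removed over a period equal to the time since the previous refresh.

**Algorithm 1** (Path-following with partial relinearization)

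Parameters: $\delta=m^{-9}$, $\eta=m^{-14}$, $T=\lceil\sqrt N\rceil$.

1. Set $c:=c_0$ and $w:=\vartheta/c_0$. Compute $p$ from $(A+V)p=1-1/(8\vartheta)$ by Theorem 3.4.
2. {Stage} Set $\bar x:=x$, $\bar s:=\mathcal R(x)$, $t_i:=0$ and $\Delta_i:=T$. Start the procedure of Theorem 3.4 for (4.1), with tolerances $d_i=\delta\bar x_i$ throughout.
3. For $t=1,\dots,T-1$, run round $t$ and refresh every reported node with $|\tilde x_i-\bar x_i|_{\bar x}\ge\delta$.
4. In round $T$, declare all nodes altered and refresh all of them. Set $x:=\bar x$.
5. Set $c:=(1+\eta/(10m))c$. If $c<1/(2c_0)$, return to step 2.

**Proposition 4.1.** *If $x>0$ and $[\mathcal R(x)]_x\le\eta$ before step 2, then $x>0$ and $[\mathcal R(x)]_x\le\frac23\eta$ after step 4. The stage needs $m^CN$ operations.*

*Proof.* Let $x^t$ be the exact solution of (4.1) in round $t$, so that $x^0=x$. Let $\omega^t$ be the weight belonging to $x^t$. We prove by induction that

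$$\big\||x^{t+1}-x^t|_{x^t}\big\|_{\omega^t}\le\delta.\tag{4.3}$$

Assume that (4.3) holds for the steps leading up to round $t$.

*Distance to the linearization point.* By Theorem 3.4 and the refresh rule, $|x^\tau-\bar x|_{\bar x}\le2\delta$ after the refreshes of each round $\tau\le t$. By (4.3), this quantity is at most $4\delta$ before them. Between two consecutive refreshes in step 3, the exact value of a node has moved by at least $\delta/2$, relative to its size.

*Size of the right-hand side.* Fix a node. Let $\Delta^{(0)}=T,\Delta^{(1)},\dots$ be its successive periods, and let $\pi_l$ be the value of $[\bar s_i]_{\bar x}$ after its $l$-th refresh. As long as $\pi_{l-1}\le2\eta$, (2.1) and (4.2) give

$$\pi_l\le\theta_l\pi_{l-1}+\epsilon,\qquad\theta_l=\big(1-\Delta^{(l)}/\Delta^{(l-1)}\big)_+,\qquad\epsilon=Cm^2\delta^2 .$$

We claim that

$$\pi_l\le\theta_1\cdots\theta_l\,\eta+\epsilon\big(2+\log_2(T/\Delta^{(l)})\big)\le\theta_1\cdots\theta_l\,\eta+\eta/10.\tag{4.4}$$

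The first inequality follows by induction on $l$ from three cases. If $\Delta^{(l)}/\Delta^{(l-1)}\ge1$, then $\theta_l=0$. If the quotient lies in $[\frac12,1)$, then $\theta_l\le\frac12$ and the logarithm does not decrease. If it is less than $\frac12$, then the logarithm increases by more than one. The second inequality holds because $Cm^3\delta^2\le\eta/10$.

The residual $\mathcal R(x^t)$ equals $s(t)$ plus a Taylor remainder. So $x^t$ is admissible by (2.1) and (4.4). Lemma 2.2 then shows that the data in the next round satisfy the bounds required in Theorem 3.4.

*Speed of the right-hand side.* After the refreshes of round $t$, call a node *moving* if $t<t_i+\Delta_i$. At such nodes $[s(t+1)-s(t)]_{x^t}\le C\eta/\Delta_i$, and at all others the difference vanishes. The nodes that were never refreshed contribute at most $3N/T^2\le3$ to $\sum_i\omega_i^t\Delta_i^{-2}$.

Let $I_k$ be the set of the other moving nodes with $2^k\le\Delta_i<2^{k+1}$. For $i\in I_k$, the interval $[t_i-\Delta_i,t]$ has length at most $2^{k+2}$. On this interval $x_i$ varies only by a factor $1+O(\delta)$, so $\omega_i$ varies by at most a factor two. Within it, $x_i$ has moved by at least $\delta/2$. Hence

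$$\delta\sqrt{\omega_i^t}\le C\sum_{\max(0,\,t-2^{k+2})\le\tau<t}\sqrt{\omega_i^\tau}\,|x_i^{\tau+1}-x_i^\tau|_{x^\tau}.$$

Minkowski's inequality and (4.3) give $\sum_{i\in I_k}\omega_i^t\le C4^k$. There are at most $m$ values of $k$, and therefore

$$\big\|[s(t+1)-s(t)]_{x^t}\big\|_{\omega^t}\le C\sqrt m\,\eta .$$

*The next step.* By (4.2), a refresh changes the residual of (4.1) at $x^t$ only by

$$\big(\Phi_i'(\tilde x_i)-\Phi_i'(\bar x_i^{\rm old})\big)(x_i^t-\tilde x_i).$$

By Lemma 3.3 and (2.1), these terms have weighted norm less than $\eta$. Up to them, $\mathcal R'(\bar x)(x^{t+1}-x^t)=s(t+1)-s(t)$. Theorem 2.3 bounds the left-hand side of (4.3) by $Cm^{9/2}\eta\le\delta$. This completes the induction.

*End of the stage.* For each node, the periods $\Delta^{(1)},\Delta^{(2)},\dots$ add up to $T=\Delta^{(0)}$. So they cannot all be less than half of their predecessors, and some $\theta_l\le\frac12$. By (4.4), $[\bar s]_{\bar x}\le0.6\eta$ after step 4. Moreover,

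$$\mathcal R(\bar x)=\bar s+\mathcal R'(\bar x^{\rm old})(\tilde x^T-x^T).$$

The last term is at most $2^{Cm-m^3}$, while $\lambda,\nu\ge2^{-m^2-1}$. This proves the residual bound.

*Work.* By (4.3) and the Cauchy–Schwarz inequality,

$$\sum_t\sum_i|x_i^{t+1}-x_i^t|_{x^t}\le T\sqrt N\,\delta\le2N\delta .$$

Thus the double sum in (3.6) is at most $CN$. The number of refreshes, and hence $U$, is also at most $CN$. □

**Theorem 4.2.** *Let $\psi$, $f$ and $\varepsilon\in(0,1)$ be arbitrary. With $CN\log^C\beta$ operations one can compute a linearization $(u,G)$, together with $S(u)$, such that*

$$\|u-G1-f\|\le\varepsilon .$$

*For any $v$, the product $Gv$ can then be computed up to the error $\varepsilon\|v\|$ at the same cost.*

*Proof.* In step 1 we have $\lambda=Aw\ge2^{m/8}$ and $\nu\ge\frac19$. The first component of $\mathcal R(x)$ is $p-b$. The second is the residual of the linear solver, and $p>0$ by Lemma 3.3. So $[\mathcal R(x)]_x\le\eta$.

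Step 5 multiplies $\lambda$ and $\nu$ by factors in $[1-\eta/10,1]$. By Proposition 4.1, the bound $[\mathcal R(x)]_x\le\eta$ therefore holds after every execution of step 5. There are $O(m^2/\eta)$ stages, so the total work is $m^CN$.

It remains to round the final iterate. Put

$$\lambda'=Aw+p-b,\qquad\mu'=1-Ap,\qquad V'=\mu'/p,\qquad\sigma=2^{-m/20}.$$

These quantities are positive, and $(A+V')p=1$. By (2.3), both $\lambda'p$ and $\mu'w$ are at most $4\omega/c\le\sigma^2$. Since $p\ge(2nh^{-2}+V')^{-1}$, we obtain

$$\lambda'\le C\beta\sigma\ \text{ where }V'\le1/\sigma,\qquad w\le C\beta\sigma\ \text{ where }V'\ge\sigma .$$

Define

$$(\hat w,\hat\lambda,\hat V)=\begin{cases}(w,0,0)&\text{where }V'<\sigma,\\(0,0,V')&\text{where }\sigma\le V'\le1/\sigma,\\(0,\lambda',\infty)&\text{where }V'>1/\sigma,\end{cases}$$

and set $u=A(\psi-\hat w)+\hat\lambda$ and $G=(A+\hat V)^{-1}$. Then $S(u)=\psi-\hat w$, and $(u,G)$ is a linearization. Furthermore,

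$$\|u-p-f\|=\|A(w-\hat w)+\hat\lambda-\lambda'\|\le C\beta^2\sigma .$$

Let $z=(A+V')^{-1}v$. On $\{\hat V=\infty\}$ we have $|z|\le\sigma|v-Az|$, so the norm of $z$ on this set is at most $C\beta\sigma\|v\|$. On the remaining nodes, $(A+\hat V)(z-Gv)=(\hat V-V')z$, with $|\hat V-V'|\le\sigma$. Hence

$$\|z-Gv\|\le C\beta^2\sigma\|v\|\le\tfrac\varepsilon2\|v\|.$$

For $v=1$ we have $z=p$, which proves the first claim. Since $V'\le2^m$, Theorem 3.4 computes $z$ for any normalized $v$. This proves the second claim. □

## 5 General cost functionals

Let $u^*$ be a local solution of (P), and let $B$ be the open ball of radius $\rho$ around $u^*$.

**Assumption 1.** *(i) We have $\|g'(S(u))\|_\infty\le M$ and $\|j'(u)\|\le M$ for all $u\in B$.*

*(ii) There is $\kappa\in(0,M]$ such that $F-\kappa\Theta$ is convex on $B$.*

Part (i) only fixes the size of $M$. Nothing is assumed about the convexity of $F$ outside $B$.

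**Theorem 5.1.** *Let Assumption 1 hold with known $M,\kappa,\rho$. Let $u^0\in B$ be given with $F(u^0)\le F(u^*)+\kappa\rho^2/8$, and set*

$$R=2+M+\kappa^{-1}+\rho+\rho^{-1}+\|\psi\|_\infty+\|u^0\|.$$

*Then for every $\varepsilon\in(0,1)$, a control $u$ with $\|u-u^*\|\le\varepsilon$ and its exact state $S(u)$ can be computed with at most*

$$C\,\frac M\kappa\,N\log^C\frac{NR}\varepsilon$$

*operations.*

*Proof.* For a linearization $(u_k,G_k)$ with $y_k=S(u_k)$, define

$$\theta_k=u_k-G_k1,\qquad\zeta_k=j'(u_k)+G_kg'(y_k),$$

$$D_k(v)=\Theta(v)-\Theta(u_k)-(\theta_k,v-u_k)=\tfrac12\|v-u_k\|^2+\big(1,\ y_k+G_k(v-u_k)-S(v)\big).$$

The function in the last scalar product is nonnegative by Lemma 1.1. If $u_k\in B$, then (A.ii), (1.2) and Assumption 1(i) give

$$F(v)\le F_k(v):=F(u_k)+(\zeta_k,v-u_k)+MD_k(v)\qquad\text{for all }v.\tag{5.1}$$

Lemma 1.1, applied to $F-\kappa\Theta$, gives

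$$F_k(u^*)\le F(u^*)+(M-\kappa)D_k(u^*).\tag{5.2}$$

The function $F-\frac\kappa2\|\cdot\|^2$ is convex on $B$. Therefore

$$F(v)\ge F(u^*)+\tfrac\kappa2\|v-u^*\|^2\qquad\text{on }\bar B.\tag{5.3}$$

In particular $\|u^0-u^*\|\le\rho/2$.

Let $\tau=(\varepsilon/R)^{C_1}$ with a large constant $C_1$, and let

$$k^*=\Big\lceil\frac M\kappa\log\frac{4(1+\rho)^2}{\varepsilon^2}\Big\rceil .$$

Apply Theorem 4.2 with accuracy $\tau$ to the data $u^0/\tau$ and $\psi/\tau$, and multiply the resulting control by $\tau$. This yields a linearization $(u_0,G_0)$ for the obstacle $\psi$ with $\|u_0-u^0\|\le2\tau$. Hence $u_0\in B$ and $F(u_0)\le F(u^0)+4M\tau$.

Given $(u_k,G_k)$ with $u_k\in B$, compute

$$\theta_k-\zeta_k/M=u_k-j'(u_k)/M-G_k\big(1+g'(y_k)/M\big)$$

up to the error $2\tau$. Apply Theorem 4.2 with this vector as $f$ and with accuracy $\tau$. The new linearization $(u_{k+1},G_{k+1})$ satisfies $\|e_k\|\le3\tau$ for $e_k=\theta_{k+1}-\theta_k+\zeta_k/M$. By the definitions,

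$$F_k(v)=F_k(u_{k+1})+MD_{k+1}(v)+M(e_k,v-u_{k+1}).\tag{5.4}$$

The choice $v=u_k$ shows that $F_k(u_{k+1})\le F(u_k)+5M\tau^2$. Since $F_k$ is convex, (5.1) implies that $F\le F(u_k)+5M\tau^2$ on the whole segment from $u_k$ to $u_{k+1}$. By the choice of $\tau$, this level stays below $F(u^*)+\kappa\rho^2/2$ for all $k\le k^*$. By (5.3) the segment cannot meet $\partial B$. Thus all iterates lie in $B$.

Now take $v=u^*$ in (5.4). Using (5.2) and $F_k(u_{k+1})\ge F(u_{k+1})\ge F(u^*)$, we obtain

$$D_{k+1}(u^*)\le(1-\kappa/M)D_k(u^*)+3\rho\tau .$$

Since $D_0(u^*)\le(1+\rho)^2$, it follows that

$$\tfrac12\|u_{k^*}-u^*\|^2\le D_{k^*}(u^*)\le\varepsilon^2/4+3M\rho\tau/\kappa\le\varepsilon^2/2 .$$

In every application of Theorem 4.2 we have $\beta\le(NR/\varepsilon)^C$, which gives the operation count. □

**Corollary 5.2.** *Let $J(y,u)=\frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2$ with $\alpha>0$. Suppose that (P) has a local solution with $S(u^*)\le y_d-2\kappa$ for a known $\kappa>0$. This holds in particular if $\psi\le y_d-2\kappa$. Then $u^*$ is the unique global solution. It can be computed up to the error $\varepsilon\in(0,1)$, without an initial guess, with at most*

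$$C_*\,N\log^C(N/\varepsilon)$$

*operations. The constant $C_*$ depends only on $\alpha$, $\kappa$, $\|y_d\|_\infty$ and $\|\psi\|_\infty$.*

*Proof.* The function $\frac12\|(y_d-S(u))_+\|^2+\frac\alpha2\|u\|^2$ is strictly convex, lies below $F$, and equals $F$ near $u^*$. So $u^*$ is the unique global solution, as is known in similar form from [1, 16, 18].

Replace $\psi$ by $\min(\psi,y_d-\kappa)$. This does not change $S$ near $u^*$, so $u^*$ remains a local solution. For the new obstacle, the components of $y_d-\kappa-S(u)$ are nonnegative and convex. Up to a constant,

$$F(u)+\kappa(1,S(u))=\tfrac12\|y_d-\kappa-S(u)\|^2+\tfrac\alpha2\|u\|^2 .$$

Hence $F-\kappa'\Theta$ is convex on the whole space for $\kappa'=\min(\kappa,\alpha)$.

Take $u^0=0$. Both $F(0)$ and $\|u^*\|^2\le2F(0)/\alpha$ are bounded in terms of the data. So Theorem 5.1 applies with a radius $\rho$ that depends only on the data. By (1.2), the same is true of $M$. □

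**Remark 5.3.** Let $g,j$ be of class $C^2$, and let $g$ and $j-\frac\kappa2\|\cdot\|^2$ be convex. For the regularization $Ay+f_c(y)=u$ of [15], the second derivative of the reduced functional consists of the terms from $g''$ and $j''$ and the term $(f_c''(y_c)p_cz,z)$. Assumption 2 of [15] makes this last term nonnegative. Suppose that its discrete counterpart holds on $B$ for the cost $g+\kappa(1,\cdot)$ in place of $g$. Then $F-\kappa\Theta$ is a pointwise limit of convex functions on $B$, and Assumption 1(ii) holds.

For the tracking functional with $\kappa\le\alpha$, this can be checked at $y^*=S(u^*)$. Let $\mathcal U$ be a set of nodes such that $\psi-y^*\ge2\kappa$ outside $\mathcal U$ and $y_d-y^*\ge2\kappa$ in $\mathcal U$. Let $q$ solve $Aq=y_d-y^*-2\kappa$ outside $\mathcal U$, with $q=0$ in $\mathcal U$. Suppose that $q\ge0$ at the neighbors of $\mathcal U$. For $\|u-u^*\|\le\kappa/C$ and large $c$, we have $y_c\le y^*+\kappa$, and $f_c'(y_c)$ and $f_c''(y_c)$ are supported in $\mathcal U$. The maximum principle gives $p_c\ge q$, so $p_c\ge0$ in $\mathcal U$. Thus the radius $\rho$ is independent of $h$, and $y_d-y^*$ may change sign away from the active set.

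**Remark 5.4.** If $\Omega_h$ fills a fixed fraction of the grid, the dependence on $N$ is optimal up to logarithms, because the data must be read. The exponents have not been optimized, and no numerical experiments have been carried out. Control constraints, unstructured meshes and problems that violate Assumption 1(ii) are not covered.

## References

[1] A. Ahmad Ali, K. Deckelnick, and M. Hinze. Global minima for optimal control of the obstacle problem. arXiv:1810.08556, 2018.

[2] T. Bałaban. Regularity and decay of lattice Green's functions. *Comm. Math. Phys.*, 89:571–597, 1983.

[3] H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.*, 42:330–348, 2017.

[4] L. Chen, R. Peng, and D. Wang. 2-norm flow diffusion in near-linear time. In *Proc. FOCS*, 2021.

[5] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In *Proc. STOC*, 2011.

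[6] C. Christof and G. Wachsmuth. On second-order optimality conditions for optimal control problems governed by the obstacle problem. arXiv:1906.09065, 2019.

[7] M. B. Cohen, Y. T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. *J. ACM*, 68(1), 2021.

[8] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34:251–270, 1973.

[9] S. Dong, G. Goranci, L. Li, S. Sachdeva, and G. Ye. Fast algorithms for separable linear programs. arXiv:2310.16351, 2023.

[10] S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. In *Proc. STOC*, 2021.

[11] C. Gräser and R. Kornhuber. Multigrid methods for obstacle problems. *J. Comput. Math.*, 27:1–44, 2009.

[12] M. Hintermüller and I. Kopacka. Mathematical programs with complementarity constraints in function space: C- and strong stationarity and a path-following algorithm. *SIAM J. Optim.*, 20:868–902, 2009.

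[13] M. Hintermüller and I. Kopacka. A smooth penalty approach and a nonlinear multigrid algorithm for elliptic MPECs. *Comput. Optim. Appl.*, 50:111–145, 2011.

[14] N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 4:373–395, 1984.

[15] K. Kunisch and D. Wachsmuth. Path-following for optimal control of stationary variational inequalities. RICAM-Report 2010-01; *Comput. Optim. Appl.*, 51:1345–1373, 2012.

[16] K. Kunisch and D. Wachsmuth. Sufficient optimality conditions and semi-smooth Newton methods for optimal control of stationary variational inequalities. *ESAIM Control Optim. Calc. Var.*, 18:520–547, 2012.

[17] H. Lu, R. M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 28:333–354, 2018.

[18] F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *J. Functional Analysis*, 22:130–185, 1976.

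[19] V. Minden, A. Damle, K. L. Ho, and L. Ying. A technique for updating hierarchical skeletonization-based factorizations of integral operators. *Multiscale Model. Simul.*, 14:42–64, 2016.

[20] H. Owhadi. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. *SIAM Rev.*, 59:99–149, 2017.

[21] I. P. A. Papadopoulos and M. Hintermüller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

[22] A.-T. Rauls and G. Wachsmuth. Generalized derivatives for the solution operator of the obstacle problem. *Set-Valued Var. Anal.*, 28:259–285, 2020.

[23] A. Schiela and D. Wachsmuth. Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints. *ESAIM Math. Model. Numer. Anal.*, 47:771–787, 2013.
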